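# Unbiased Linear Regression with a Partially Observed Gaussian Model Matrix: A Tight Bound in High Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study unbiased estimation of a deterministic vector in a linear model whose matrix is the sum of a known mean, an observed white Gaussian perturbation and an unobserved one. The numbers of measurements and unknowns are proportional, the mean has bounded norm, and the observed perturbation and the noise are on comparable scales. For an arbitrary weight on a ball of parameters, we determine the smallest weighted mean squared error (MSE) of an unbiased estimator. The relative error of the formula vanishes polynomially in the dimension, on average over two scalar gains of the model. The minimum is approached by an estimator which is exactly unbiased for every parameter and every noise level. In the same averaged sense, the Cramér Rao bound (CRB) is attainable if and only if the weight makes the parameter consistently recoverable.**

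**When the mean matrix is zero and the entries of the parameter are bounded, the weight can be removed. Away from phase transitions, one unbiased estimator is then asymptotically best among all permutation equivariant unbiased estimators, and its MSE is given by a scalar variational formula.**

***Index Terms*—Minimum variance unbiased estimation, Cramér Rao bound, Random model matrix, Errors in variables, Debiasing.**

## I. Introduction

Unbiased estimation of $\mathbf x$ in the model $\mathbf y=\mathbf G\mathbf x+\mathbf w$ is completely understood when $\mathbf G$ is fixed and known: least squares (LS) attains the CRB. When $\mathbf G$ is random, even the value of the smallest achievable MSE is unclear.

Wiesel, Eldar and Yeredor [1] derived the CRBs for a Gaussian $\mathbf G$ with mean $\mathbf H$ and used them to assess whether randomness helps. If an $N\times K$ perturbation with entries of variance $s^2$ is observed, their bound is $\sigma^2(\mathbf H^T\mathbf H+Ns^2\mathbf I)^{-1}$. LS achieves only $\sigma^2E(\mathbf G^T\mathbf G)^{-1}$, which is the Miller–Chang bound [2], [3]. As noted in [1], the latter applies to estimators that are unbiased for each $\mathbf G$, whereas the CRB allows unbiasedness on average over $\mathbf G$. When $K$ is proportional to $N$, the two expressions differ at leading order, and for $K>N$ only the first exists. This leaves open what an unbiased estimator can actually achieve.

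Several lines of work bear on this question. Knowledge of the distribution of the regressors destroys the optimality of LS [4], [5]. The closest result is due to Spiess [6], who improves on LS without bias when the regressor of interest is independent of at least three Gaussian controls. He does not find the minimum variance, and his correction is in general biased without that independence. Diskin, Eldar and Wiesel [7] minimize a weighted MSE under a bias penalty, and identify the limit when a uniformly minimum variance unbiased estimator exists. Debiasing methods [8]–[10] give approximately unbiased estimators, with efficiency bounds in sparse regimes where consistent estimation is possible [11]. Finally, the Bayesian MSE without a bias constraint is known for zero-mean matrices and independent, identically distributed (i.i.d.) parameters [12]–[16].

We solve the unbiased problem in the proportional regime. The mean is any matrix of bounded norm, the weight is any probability measure on a ball, and part of the perturbation may be unobserved. We show that the CRB should be replaced by

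$$\left[\frac{\mathbf H^T\mathbf H}{\sigma^2+\sigma_h^2\|\mathbf x\|^2+s^2M(\mathbf x)}+s^2J(\mathbf x)\mathbf I\right]^{-1}.$$

Here $\sigma_h^2$ is the variance of the unobserved perturbation, $M$ is the MSE of the posterior mean associated with the weight, and $J$ is a Fisher information of $\mathbf y$. The weighted trace of this matrix is both a lower bound and achievable, up to an error which is negligible outside a vanishing set of gains.

The proof uses three familiar tools: the projection characterization of best unbiased estimators [17], Gaussian integration by parts as in debiasing [10], and the derivation of overlap concentration from free energy concentration as in [15]. The new step is to find a posterior expectation whose bias has an exact unbiased estimator of small variance. This yields the lower and the upper bound together.

Section II states the model. Section III gives the bound and its proof. Section IV removes the weight, and Section V concludes.

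Vectors and matrices are in boldface. We write $\mathbf p\cdot\mathbf q$ for the inner product, $\|\cdot\|$ for the Euclidean or spectral norm, and $E_{\mathbf x}$ for expectation when the parameter is $\mathbf x$. Constants $C$ depend only on the number $L$ below, and constants $c>0$ are absolute. Both may change from line to line.

## II. Problem formulation

Let

$$\mathbf y=\mathbf G\mathbf x+\mathbf w,\qquad \mathbf G=\mathbf H+\mathbf A+\mathbf W, \tag{1}$$

where $\mathbf H$ is a known $N\times K$ matrix. The entries of $\mathbf A$, $\mathbf W$ and $\mathbf w$ are independent zero-mean Gaussian variables with variances $s^2$, $\sigma_h^2$ and $\sigma^2$, respectively. The data are $(\mathbf y,\mathbf A)$. With $\mathbf F=\mathbf H+\mathbf A$,

$$\mathbf y=\mathbf F\mathbf x+\mathbf n,\qquad \mathbf n\sim\mathcal N(\mathbf 0,v(\mathbf x)\mathbf I),\qquad v(\mathbf x)=\sigma^2+\sigma_h^2\|\mathbf x\|^2 . \tag{2}$$

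An estimator is *unbiased* if $E_{\mathbf x}\widehat{\mathbf x}=\mathbf x$ for every $\mathbf x\in\mathbb R^K$, the expectation including $\mathbf A$. For a probability measure $\pi$, called the *weight*, define

$$\mathrm{MSE}_\pi(\widehat{\mathbf x})=\int E_{\mathbf x}\|\widehat{\mathbf x}-\mathbf x\|^2d\pi(\mathbf x),\qquad V_\pi=\inf_{\widehat{\mathbf x}\text{ unbiased}}\mathrm{MSE}_\pi(\widehat{\mathbf x}).$$

The weight specifies where a small variance is wanted. Unbiasedness is required everywhere.

We write

$$\mathbf H=a\mathbf H_0,\qquad s=ab\,s_0,\qquad (a,b)\in[1/2,2]^2,$$

where the *gains* $a,b$ are known, and assume that for some $L\ge1$

$$\frac NK,\ Ks_0^2,\ \sigma^2\in\left[\frac1L,L\right],\qquad \|\mathbf H_0\|\le L,\qquad K\sigma_h^2\le L,\qquad \pi\{\|\mathbf x\|^2\le LK\}=1. \tag{3}$$

No rank condition is imposed, and $K>N$ is allowed. The weight does not depend on the gains. The symbol $E$ denotes expectation with $\mathbf x\sim\pi$ at fixed gains, and an overline denotes an additional uniform average over the gains.

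### A. Comparison to earlier models

The random variables model of [1] is the case $s=0$, and its known random matrix model is the case $\sigma_h=0$. Model (1) also describes a random channel that is estimated by training. Suppose that $\mathbf G-\mathbf H$ has entries of variance $\gamma^2$ and, as in the errors in variables model, $\mathbf G$ is observed in noise of variance $\eta^2$. Taking $\mathbf F$ to be the conditional mean of $\mathbf G$ gives (1) with $s^2=\gamma^4/(\gamma^2+\eta^2)$ and $\sigma_h^2=\gamma^2\eta^2/(\gamma^2+\eta^2)$.

Assumption (3) excludes $s=0$. In that case, for $\mathbf H$ of full column rank, LS already attains the CRB of [1] up to a rank one term.

The score of (2) is

$$\mathbf z(\mathbf x)=\mathbf F^T\mathbf u(\mathbf x)+\sigma_h^2\left(\|\mathbf u(\mathbf x)\|^2-\frac N{v(\mathbf x)}\right)\mathbf x,\qquad \mathbf u(\mathbf x)=\frac{\mathbf y-\mathbf F\mathbf x}{v(\mathbf x)}.$$

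The Fisher information is $(\mathbf H^T\mathbf H+Ns^2\mathbf I)/v+2N\sigma_h^4\mathbf x\mathbf x^T/v^2$. Up to a rank one matrix of bounded norm, its inverse is

$$\mathbf{CRB}(\mathbf x)=v(\mathbf x)\left(\mathbf H^T\mathbf H+Ns^2\mathbf I\right)^{-1}.$$

## III. A tight bound

Treating $\pi$ as a prior, let $\bar{\mathbf x}=E[\mathbf x\mid\mathbf y,\mathbf A]$ and $\bar{\mathbf u}=E[\mathbf u(\mathbf x)\mid\mathbf y,\mathbf A]$. The vector $-\bar{\mathbf u}$ is the gradient of the log density of $\mathbf y$ given $\mathbf A$. Define

$$M(\mathbf x)=E_{\mathbf x}\|\bar{\mathbf x}-\mathbf x\|^2,\qquad J(\mathbf x)=\max\left\{E_{\mathbf x}\|\bar{\mathbf u}\|^2,\ \frac{N^2}{E_{\mathbf x}\|\mathbf y\|^2}\right\},$$

$$\mathbf B(\mathbf x)=\left[\frac{\mathbf H^T\mathbf H}{v(\mathbf x)+s^2M(\mathbf x)}+s^2J(\mathbf x)\mathbf I\right]^{-1}. \tag{4}$$

The second term in the maximum is a safeguard whose effect is shown to be negligible in Appendix A. On the ball in (3) we have $M\le CK$ and $K/C\le J\le CK$. Hence $\mathbf B$ and $\mathbf B^{-1}$ are bounded, and $\mathrm{Tr}\,\mathbf B$ is of order $K$. Finally, let

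$$\widetilde{\mathbf x}=E\left[\mathbf x+\mathbf B(\mathbf x)\mathbf z(\mathbf x)\mid\mathbf y,\mathbf A\right], \tag{5}$$

which is the posterior average of a scoring step with $\mathbf B$ in place of the CRB.

**Theorem 1:** Assume (3) and $K\ge K_0(L)$. There is a function $\epsilon(a,b)\ge0$ with $\overline\epsilon\le CK^{-c}$ such that the following statements hold at every $(a,b)$.

(i) Every estimator with finite weighted MSE and bias $\mathbf e(\mathbf x)=E_{\mathbf x}\widehat{\mathbf x}-\mathbf x$ satisfies

$$\left|\mathrm{MSE}_\pi(\widehat{\mathbf x})-E\,\mathrm{Tr}\,\mathbf B-2E\,\mathrm{Tr}\{\mathbf B\nabla\mathbf e\}-E\|\widehat{\mathbf x}-\widetilde{\mathbf x}\|^2\right|\le\epsilon K.$$

(ii) There is an unbiased estimator $\widehat{\mathbf x}_*$ with $\mathrm{MSE}_\pi(\widehat{\mathbf x}_*)\le E\,\mathrm{Tr}\,\mathbf B+\epsilon K$. It remains exactly unbiased if the data are generated with any other values of $\sigma$ and $\sigma_h$.

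In particular,

$$\left|V_\pi-E\,\mathrm{Tr}\,\mathbf B\right|\le\epsilon K .$$

By Markov's inequality, the relative error is $O(K^{-c/2})$ outside a set of gains of area $O(K^{-c/2})$. Part (i) also shows that every nearly optimal unbiased estimator is close to $\widetilde{\mathbf x}$, and that the lower bound persists when the bias gradient is small. Part (ii) shows that requiring unbiasedness for all values of $\sigma$ and $\sigma_h$ has no leading order cost.

The next four subsections prove the theorem.

### A. Preliminaries

For a set $\mathcal I$ of $m$ rows, define the *crude estimator* $\mathbf p=\mathbf A_{\mathcal I}^T\mathbf y_{\mathcal I}/(ms^2)$. It is unbiased whatever the values of $\sigma$ and $\sigma_h$. The Gaussian fourth moment formula gives, on the ball,

$$\mathrm{Cov}_{\mathbf x}(\mathbf p)=\frac{E_{\mathbf x}\|\mathbf y_{\mathcal I}\|^2}{m^2s^2}\mathbf I+\frac{\mathbf x\mathbf x^T}m\preceq C\left(\frac Km\right)^2\mathbf I. \tag{6}$$

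Write $\mathbf x_0=\mathbf x$ for the true parameter. Let $\mathbf x_1,\mathbf x_2$ be independent draws from the posterior, called *replicas*, and let $\langle\cdot\rangle$ average over them. A subscript $k$ denotes evaluation at $\mathbf x_k$, as in $v_k,\mathbf u_k,M_k,J_k,\mathbf B_k$. We put $\mathbf d_k=\mathbf x_0-\mathbf x_k$. When $\mathbf x_0\sim\pi$, the three vectors $\mathbf x_k$ are i.i.d. given the data, so their labels may be exchanged.

For scalars, write $Z\approx Z'$ if $\overline E|Z-Z'|\le CK^{1-c}$. All scalars compared in this way have $L^p$ norms $O(K)$ for every fixed $p$. By Hölder's inequality, the relation therefore also holds in any fixed $L^p$ with a smaller $c$, and it survives multiplication by factors with bounded moments. For example, $v_k\|\mathbf u_k\|^2$ is $\chi^2_N$ distributed, so $\|\mathbf u_k\|^2\approx N/v_k$.

**Lemma 1:** Under (3),

$$\mathbf u_1\cdot\mathbf u_2\approx J_0\approx J_1,\qquad \mathbf d_1\cdot\mathbf d_2\approx M_0\approx M_1,$$

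$$\|\mathbf x_0\|^2\approx\|\mathbf x_1\|^2,\qquad \mathbf u_1\cdot\mathbf A\mathbf d_1\approx s^2J_0M_0 .$$

If $M',J'$ are computed after deleting $\ell\le N/2$ fixed rows, then

$$\overline E\left(|M-M'|+|J-J'|\right)\le CK^{1-c}+C\sqrt{\ell K\log K}. \tag{7}$$

*Proof:* See Appendix A. ■

### B. An exact expression for the bias

Let

$$\mathbf T_k=\frac{\mathbf B_k\mathbf H^T}{v_k+s^2M_k},\qquad \mathbf Z=s^2\left[\left(\frac N{v_1}-\|\mathbf u_1\|^2-J_1\right)\mathbf B_1+(\mathbf u_1\cdot\mathbf u_2)\mathbf B_2\right].$$

For vectors $\mathbf p,\mathbf q$ and a scalar $t$, define the statistic

$$\begin{aligned}\mathbf r(\mathbf p,\mathbf q,t)=\Big\langle&\left[t+s^2(\mathbf p-\mathbf x_1)\cdot(\mathbf q-\mathbf x_2)\right](\mathbf T_2-\mathbf T_1)\mathbf u_1\\&+s^2\left[M_1+(\mathbf p-\mathbf x_1)\cdot(\mathbf x_1-\mathbf x_2)\right]\mathbf T_1\mathbf u_1\\&+\mathbf Z(\mathbf p-\mathbf x_1)+\sigma_h^2\left(\|\mathbf u_1\|^2-N/v_1\right)\mathbf B_1\mathbf x_1\Big\rangle .\end{aligned} \tag{8}$$

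**Lemma 2:** (a) Let $\mathbf x\in\mathbb R^K$ and $t\ge0$ be arbitrary. If $\mathbf y=\mathbf F\mathbf x+\mathbf n$ with $\mathbf n\sim\mathcal N(\mathbf 0,t\mathbf I)$ independent of $\mathbf A$, then

$$E_{\mathbf x}\widetilde{\mathbf x}-\mathbf x=E_{\mathbf x}\,\mathbf r(\mathbf x,\mathbf x,t).$$

(b) Let the data follow (2) with $\mathbf x_0\sim\pi$, and let $\Lambda\ge1$. Suppose that, given $\mathbf x_0$ and the gains:

- $(\mathbf p,\mathbf q,t)$ is independent of the data and replicas;
- $\mathbf p$ and $\mathbf q$ are independent, with mean $\mathbf x_0$ and covariance at most $\Lambda\mathbf I$;
- the second moment of $t$ is at most $\Lambda^3$.

Then $\overline E\|\mathbf r(\mathbf p,\mathbf q,t)\|^2\le C\Lambda^3K^{1-c_0}$ for an absolute constant $c_0\in(0,1)$.

*Proof:* (a) Definition (4) gives $\mathbf I=\mathbf T_1\mathbf H+s^2J_1\mathbf B_1$. Also, $v_1\mathbf u_1=\mathbf n+\mathbf H\mathbf d_1+\mathbf A\mathbf d_1$. Therefore

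$$\mathbf x_1+\mathbf B_1\mathbf F^T\mathbf u_1-\mathbf x=\mathbf T_1\left(s^2M_1\mathbf u_1+\mathbf n+\mathbf A\mathbf d_1\right)+\mathbf B_1\left(\mathbf A^T\mathbf u_1-s^2J_1\mathbf d_1\right). \tag{9}$$

The posterior density of $\mathbf x_1$ relative to $\pi$ is proportional to $v_1^{-N/2}\exp(-\|\mathbf n+\mathbf F\mathbf d_1\|^2/2v_1)$. The exponent has gradient $-\mathbf u_1$ in $\mathbf n$ and gradient $-\mathbf u_1\mathbf d_1^T$ in $\mathbf A$. The matrices $\mathbf T_1,\mathbf B_1$ are deterministic functions of $\mathbf x_1$. Gaussian integration by parts thus yields

$$E_{\mathbf x}\langle\mathbf T_1(\mathbf n+\mathbf A\mathbf d_1)\rangle=E_{\mathbf x}\left\langle(t+s^2\mathbf d_1\cdot\mathbf d_2)\mathbf T_1\mathbf u_2-(t+s^2\|\mathbf d_1\|^2)\mathbf T_1\mathbf u_1\right\rangle,$$

$$E_{\mathbf x}\langle\mathbf B_1\mathbf A^T\mathbf u_1\rangle=s^2E_{\mathbf x}\left\langle(N/v_1-\|\mathbf u_1\|^2)\mathbf B_1\mathbf d_1+(\mathbf u_1\cdot\mathbf u_2)\mathbf B_1\mathbf d_2\right\rangle.$$

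The second replica comes from differentiating the normalization of the posterior. All integrands have polynomial growth, since $\pi$ has bounded support.

Exchange labels 1 and 2 in the terms containing $\mathbf T_1\mathbf u_2$ and $\mathbf B_1\mathbf d_2$, and use $\mathbf d_1\cdot\mathbf d_2-\|\mathbf d_1\|^2=\mathbf d_1\cdot(\mathbf x_1-\mathbf x_2)$. Substitution in (9) gives the first three terms of (8). The fourth is the remaining part of the score.

(b) By Lemma 1, the norms of $\mathbf B_2-\mathbf B_1$, $\mathbf T_2-\mathbf T_1$ and $\mathbf Z$ are $O(K^{-c})$ in $L^4$. After an exchange of labels, the same holds for $s^2[M_1+(\mathbf x_0-\mathbf x_1)\cdot(\mathbf x_1-\mathbf x_2)]$. Moreover, $\|\mathbf u_1\|$ is $O(\sqrt K)$ in $L^4$.

Apply Jensen's inequality to (8) and first integrate over $(\mathbf p,\mathbf q,t)$. The bracket in the first term has conditional second moment at most $C\Lambda^3$. In the second term, $s^2(\mathbf p-\mathbf x_0)\cdot(\mathbf x_1-\mathbf x_2)$ has conditional second moment at most $C\Lambda/K$. In the third, that of $\|\mathbf p-\mathbf x_1\|$ is at most $C\Lambda K$. The fourth term has second moment $O(1)$. The Cauchy–Schwarz inequality completes the proof. ■

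### C. Proof of Theorem 1(i)

The data are jointly Gaussian, with a mean and a nonsingular covariance that are smooth in $\mathbf x$. The likelihood ratio is therefore differentiable in $L^2$, and $E_{\mathbf x}[\widehat{\mathbf x}\,\mathbf z(\mathbf x)^T]=\mathbf I+\nabla\mathbf e(\mathbf x)$ wherever $\widehat{\mathbf x}$ has finite variance. Since (5) is a conditional expectation,

$$E[\widehat{\mathbf x}\cdot\widetilde{\mathbf x}]=E[\widehat{\mathbf x}\cdot(\mathbf x+\mathbf B\mathbf z)]=E\|\mathbf x\|^2+E[\mathbf e\cdot\mathbf x]+E\,\mathrm{Tr}\,\mathbf B+E\,\mathrm{Tr}\{\mathbf B\nabla\mathbf e\}. \tag{10}$$

Expanding the squares gives the exact identity

$$\mathrm{MSE}_\pi(\widehat{\mathbf x})=E\,\mathrm{Tr}\,\mathbf B+2E\,\mathrm{Tr}\{\mathbf B\nabla\mathbf e\}+E\|\widehat{\mathbf x}-\widetilde{\mathbf x}\|^2+\rho,$$

where

$$\rho=E\|\mathbf x\|^2+E\,\mathrm{Tr}\,\mathbf B-E\|\widetilde{\mathbf x}\|^2 \tag{11}$$

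does not depend on the estimator. It remains to prove $\rho\approx0$.

Apply (10) to $\widetilde{\mathbf x}$ itself. By Lemma 2(a), its bias is $E_{\mathbf x}\mathbf r$ with $\mathbf r=\mathbf r(\mathbf x,\mathbf x,v(\mathbf x))$. Its bias gradient is $E_{\mathbf x}[\mathbf r\mathbf z^T+\nabla\mathbf r]$, where $\nabla\mathbf r$ is taken with the data fixed. Thus

$$-\rho=E[\mathbf r\cdot(\mathbf x+\mathbf B\mathbf z)]+E\,\mathrm{Tr}\{\mathbf B\nabla\mathbf r\}.$$

The first term is negligible by Lemma 2(b) with $\Lambda=C$, because $E\|\mathbf x+\mathbf B\mathbf z\|^2\le CK$. For each pair of replicas, the first two terms of (8) have Jacobians of rank one and norm at most $C\|\mathbf u_1\|/\sqrt K$. They contribute $O(1)$ to the expected trace. The third has Jacobian $\mathbf Z$ and contributes $O(K^{1-c})$ on average over the gains. The fourth does not depend on $\mathbf x$. Hence $\rho\approx0$. ■

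### D. Proof of Theorem 1(ii)

Set aside three blocks of $m=\lceil K^{1-c_0/12}\rceil$ rows each. For $K\ge K_0$, the remaining rows satisfy (3) with $2L$ in place of $L$. We mark quantities computed from these remaining rows by a prime.

Let $\mathbf p,\mathbf q$ be the crude estimators from the first two blocks. With $\mathcal I$ denoting the third block, put

$$t=\frac1m(\mathbf y_{\mathcal I}-\mathbf F_{\mathcal I}\mathbf p)\cdot(\mathbf y_{\mathcal I}-\mathbf F_{\mathcal I}\mathbf q),\qquad \widehat{\mathbf x}_*=\widetilde{\mathbf x}'-\mathbf r'(\mathbf p,\mathbf q,t).$$

Conditioning on the third block shows that the mean of $t$ is the true noise variance. Expression (8) is affine in each of $\mathbf p,\mathbf q$, and $t$ enters linearly without multiplying either of them. Averaging over the three blocks therefore replaces $(\mathbf p,\mathbf q,t)$ by its mean. By Lemma 2(a), $\widehat{\mathbf x}_*$ is exactly unbiased for all $\mathbf x$, $\sigma$ and $\sigma_h$.

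By (6), the covariances of $\mathbf p,\mathbf q$ are at most $C(K/m)^2\mathbf I$. Their independence and the Cauchy–Schwarz inequality give $E_{\mathbf x}t^2\le C(K/m)^6$. Lemma 2(b) now yields

$$\overline E\|\mathbf r'(\mathbf p,\mathbf q,t)\|^2\le C(K/m)^6K^{1-c_0}\le CK^{1-c_0/2}.$$

Since $E\|\widetilde{\mathbf x}'\|^2\le CK$, unbiasedness and (11) for the reduced model give

$$\mathrm{MSE}_\pi(\widehat{\mathbf x}_*)=E\|\widehat{\mathbf x}_*\|^2-E\|\mathbf x\|^2\approx E\|\widetilde{\mathbf x}'\|^2-E\|\mathbf x\|^2\approx E\,\mathrm{Tr}\,\mathbf B'.$$

By (7), replacing $M',J'$ by $M,J$ changes this trace negligibly. Restoring the deleted rows of $\mathbf H$ then changes the inverse in (4) by a matrix of bounded norm and rank at most $3m$. Hence $E\,\mathrm{Tr}\,\mathbf B'\approx E\,\mathrm{Tr}\,\mathbf B$. ■

### E. Comparison with the CRB

The CRB is obtained from (4) by setting $M=0$ and $J=N/v$. It suggests that an observed perturbation only adds information. The tight bound contains an opposing effect: the noise seen through $\mathbf H$ grows by $s^2M$, just as an unobserved perturbation increases it by $\sigma_h^2\|\mathbf x\|^2$. The two bounds agree only in a degenerate case.

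**Corollary 1:** Along any sequence of problems satisfying (3) with fixed $L$,

$$\overline{V_\pi}-\overline E\,\mathrm{Tr}\,\mathbf{CRB}=o(K)\quad\text{if and only if}\quad\overline EM=o(K).$$

*Proof:* By Theorem 1 we may replace $V_\pi$ by $E\,\mathrm{Tr}\,\mathbf B$. Let $D=N/v_0-J_0$. Lemma 1 gives $2D\approx\|\mathbf u_0-\mathbf u_1\|^2$, so the negative part $D_-$ is negligible.

Suppose $\overline EM=o(K)$. We have $E\|\mathbf d_1\|^2=2EM$ and $\|\mathbf u_0-\mathbf u_1\|\le C(\|\mathbf F\|+\|\mathbf n\|/\sqrt K)\|\mathbf d_1\|$. Thus $\overline E|D|=o(K)$, and the traces agree up to $o(K)$.

Conversely, comparing eigenvalues gives $\mathrm{Tr}\,\mathbf B-\mathrm{Tr}\,\mathbf{CRB}\ge D_+/C-CD_-$. If the traces agree, then $\overline E\|\mathbf u_0-\mathbf u_1\|^2=o(K)$. Lemma 1 and an exchange of labels give $2s^2J_0M_0\approx(\mathbf u_1-\mathbf u_0)\cdot\mathbf A\mathbf d_1$. Since $s^2J_0\ge1/C$, this implies $\overline EM=o(K)$. ■

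For Gaussian weights, which lie outside (3), an elementary argument gives an exact answer that connects the two bounds discussed in [1].

**Proposition 1:** Let $s>0$, $\sigma_h=0$ and $\pi=\mathcal N(\mathbf 0,\omega\mathbf I)$. Then $V_\pi=\omega\,\mathrm{Tr}\{\mathbf U^{-1}-\mathbf I\}$, where $\mathbf U=E[(\mathbf F^T\mathbf F+\sigma^2\omega^{-1}\mathbf I)^{-1}\mathbf F^T\mathbf F]$.

*Proof:* Since $E_{\mathbf x}\bar{\mathbf x}=\mathbf U\mathbf x$, the estimator $\mathbf U^{-1}\bar{\mathbf x}$ is unbiased. Every unbiased $\widehat{\mathbf x}$ with finite weighted MSE satisfies $E[\widehat{\mathbf x}\cdot\mathbf U^{-1}\bar{\mathbf x}]=E[\widehat{\mathbf x}\cdot\mathbf U^{-1}\mathbf x]=\omega\,\mathrm{Tr}\,\mathbf U^{-1}$. Hence $\mathbf U^{-1}\bar{\mathbf x}$ has the smallest second moment, namely $\omega\,\mathrm{Tr}\,\mathbf U^{-1}$. ■

As $\omega\to0$, this value tends to the trace of the CRB. As $\omega\to\infty$ with $N\ge K+2$, it tends to the trace of the Miller–Chang bound.

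## IV. Estimation without a weight

Because Theorem 1 is uniform in $\pi$, it determines which MSE profiles are achievable on any bounded set of deterministic parameters. We write $\mathbf B_\pi$ to display the dependence of (4) on the weight.

**Corollary 2:** Assume (3). Let $\Theta$ be a compact subset of the ball and let $h$ be continuous on $\Theta$. Then

$$\inf_{\widehat{\mathbf x}}\sup_{\mathbf x\in\Theta}\left\{\overline{E_{\mathbf x}\|\widehat{\mathbf x}-\mathbf x\|^2}-h(\mathbf x)\right\}=\sup_{\pi\text{ on }\Theta}\int\left(\overline{\mathrm{Tr}\,\mathbf B_\pi}-h\right)d\pi+O(K^{1-c}),$$

where the infimum is over unbiased estimators, which may depend on the gains.

*Proof:* The lower bound follows from Theorem 1(i). For the upper bound, restrict attention to unbiased estimators of polynomial growth in the data, uniformly in the gains. This class is convex, contains every $\widehat{\mathbf x}_*$, and has MSEs that are continuous in $\mathbf x$. The weighted objective is convex in the estimator, and is affine and continuous on the compact convex set of weights. Under these conditions Fan's minimax theorem [18] allows the infimum and supremum to be exchanged. Now apply Theorem 1(ii). ■

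The choice $h=0$ gives the minimax MSE of unbiased estimation over $\Theta$.

When $\mathbf H=\mathbf 0$, we can evaluate the bound and remove both the weight and the average over gains. Fix $Ks^2=\beta>0$, $K\sigma_h^2=\beta_h\ge0$, $\sigma^2>0$ and $R<\infty$, and let $N/K\to\delta\in(0,\infty)$. For a distribution $P$ on $[-R,R]$, let $X\sim P$ and $Z\sim\mathcal N(0,1)$ be independent, and put $v_P=\sigma^2+\beta_hEX^2$. For $\tau>0$ define

$$\Psi_P(\tau)=I(X;X+\sqrt\tau Z)+\frac\delta2\left[\log\frac{\beta\delta\tau}{v_P}+\frac{v_P}{\beta\delta\tau}-1\right], \tag{12}$$

where $I$ denotes mutual information. Its stationary points satisfy

$$\tau=\frac{v_P+\beta\,\mathrm{mmse}_P(\tau)}{\beta\delta},\qquad \mathrm{mmse}_P(\tau)=E\,\mathrm{Var}(X\mid X+\sqrt\tau Z). \tag{13}$$

An estimator is *equivariant* if permuting the columns of $\mathbf A$ permutes its entries in the same way.

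**Theorem 2:** In this setting there is a sequence of unbiased equivariant estimators, not depending on $P$, with the following property. Let $\mathbf x^{(K)}\in[-R,R]^K$ be deterministic vectors whose empirical distributions converge to $P$, and suppose that $\Psi_P$ has a unique minimizer $\tau_P$. Then

$$\frac1KE_{\mathbf x^{(K)}}\|\widehat{\mathbf x}-\mathbf x^{(K)}\|^2\to\tau_P .$$

For every other sequence of unbiased equivariant estimators, the lower limit of the left side is at least $\tau_P$.

*Proof:* See Appendix B. ■

The appendix also shows that, for each $P$, the minimizer is unique for almost every $\beta$. The exceptional values are the phase transitions. The number $\tau_P$ is the effective noise variance of [12], [13]. Theorem 2 identifies it as the minimum variance of exactly unbiased equivariant estimation at a deterministic parameter.

### A. Comparison with LS and the CRB

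Per coordinate, the CRB tends to $v_P/(\beta\delta)$. For $\delta>1$, the MSE of LS tends to $v_P/(\beta(\delta-1))$. Unless $P$ is a point mass, $0<\mathrm{mmse}_P(\tau)<\tau$, so (13) places $\tau_P$ strictly between these two values. For $\delta\le1$, LS has no finite limiting MSE, but $\tau_P$ remains finite.

## V. Conclusions

We determined the leading order of the minimum weighted MSE of unbiased estimation with a partially observed Gaussian model matrix in the proportional regime. The result holds for an arbitrary bounded mean and an arbitrary weight on a ball. It shows that the CRB omits a leading order cost, which is described by two scalars of an associated Bayesian problem.

For general $\mathbf H$ and $\pi$, the formula is proved only outside a vanishing set of gains. The estimators involve high dimensional posterior integrals, and we make no claim that they can be computed efficiently. The proof also uses the whiteness of the perturbations.

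## Appendix A: Proof of Lemma 1

We use a standard property of nearly convex functions.

**Lemma 3:** Suppose that $g_i(t)+\Lambda t^2/2$ is convex on $[1/4,3]$ for $i=1,2$, and that $|g_2'|\le\Lambda$. For $0<\eta\le1/4$,

$$\int_{1/2}^2|g_1'-g_2'|\le C\Lambda\eta+\frac C\eta\int_{1/4}^3|g_1-g_2|.$$

*Proof:* Let $\tilde g_i$ be the two convex functions and let $\Delta=|g_1-g_2|$. Bounding derivatives by difference quotients gives, almost everywhere,

$$|g_1'-g_2'|(t)\le\tilde g_2'(t+\eta)-\tilde g_2'(t-\eta)+\frac{\Delta(t-\eta)+\Delta(t)+\Delta(t+\eta)}\eta.$$

Integrate over $t$. ■

### A. Concentration of two derivatives

Write $\mathbf F=a(\mathbf H_0+b\mathbf A_0)$, where $\mathbf A_0$ has entries of variance $s_0^2$. For $(a,b)\in[1/4,3]^2$, define

$$\Phi=\log\int v_1^{-N/2}e^{-\|\mathbf n+\mathbf F\mathbf d_1\|^2/2v_1}d\pi(\mathbf x_1),\qquad\phi(\mathbf x)=E_{\mathbf x}\Phi .$$

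With $\mathbf x_0,\mathbf n,\mathbf A_0$ fixed,

$$a\,\partial_a\Phi=-\langle\mathbf u_1\cdot\mathbf F\mathbf d_1\rangle,\qquad a^2\partial_a^2\Phi=\mathrm{Var}_{\rm post}(\mathbf u_1\cdot\mathbf F\mathbf d_1)-\langle\|\mathbf F\mathbf d_1\|^2/v_1\rangle,$$

where $\mathrm{Var}_{\rm post}$ is the variance under $\langle\cdot\rangle$. The same formulas hold for $b$, with $\mathbf A$ in place of $\mathbf F$.

Let $\Lambda=C(K+K\|\mathbf A_0\|^2+\|\mathbf n\|^2)$, so that $E_{\mathbf x}\Lambda\le CK$. The first derivatives are bounded by $\Lambda$, and the second derivatives are at least $-\Lambda$. Integrating the second derivatives shows that both posterior variances have average $O(K)$.

The gradients of $\Phi$ in $\mathbf n$ and $\mathbf A$ are $-\langle\mathbf u_1\rangle$ and $-\langle\mathbf u_1\mathbf d_1^T\rangle$. Since $\|\mathbf u_1\|^2\le C\Lambda$, the Gaussian Poincaré inequality gives $\mathrm{Var}_{\mathbf x}\Phi\le CK$. Applying Lemma 3 to $\Phi$ and $\phi$ with $\eta=K^{-1/4}/4$, we obtain

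$$\mathbf u_1\cdot\mathbf F\mathbf d_1\approx-a\,\partial_a\phi(\mathbf x_0),\qquad \mathbf u_1\cdot\mathbf A\mathbf d_1\approx-b\,\partial_b\phi(\mathbf x_0). \tag{14}$$

### B. The residuals

Define $j=(N+a\,\partial_a\phi)/v$. Since $\mathbf F\mathbf d_1=v_1\mathbf u_1-v_0\mathbf u_0$, the first relation in (14) gives $\mathbf u_0\cdot\mathbf u_1\approx j_0$. Exchanging labels yields $j_0\approx j_1\approx\mathbf u_1\cdot\mathbf u_2$. Taking the expectation given $\mathbf x_0$ gives $E_{\mathbf x}\|\bar{\mathbf u}\|^2\approx j(\mathbf x)$.

Let $Y(\mathbf x)=E_{\mathbf x}\|\mathbf y\|^2$, which is of order $K$. Direct variance computations give $\|\mathbf y\|^2\approx Y_0$ and $\mathbf u_0\cdot\mathbf y\approx N$. By exchangeability, $\bar{\mathbf u}\cdot\mathbf y\approx N$. Therefore

$$\|\bar{\mathbf u}\|^2\approx\frac{\|\bar{\mathbf u}\|^2\|\mathbf y\|^2}{Y_0}\ge\frac{(\bar{\mathbf u}\cdot\mathbf y)^2}{Y_0}\approx\frac{N^2}{Y_0}.$$

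The maximum in the definition of $J$ thus has a negligible effect, and

$$J\approx\frac{N+a\,\partial_a\phi}v. \tag{15}$$

This proves $\mathbf u_1\cdot\mathbf u_2\approx J_0\approx J_1$.

### C. The errors

Let $Q$ be any function of $(\mathbf x_0,\mathbf x_1,a,b)$ with $|Q|\le1$. Integration by parts in $\mathbf A$ gives

$$E[Q\,\mathbf u_1\cdot\mathbf A\mathbf d_1]=s^2E\left[Q\left\{(N/v_1-\|\mathbf u_1\|^2)\|\mathbf d_1\|^2+(\mathbf u_1\cdot\mathbf u_2)(\mathbf d_1\cdot\mathbf d_2)\right\}\right].$$

Put $\Gamma(\mathbf x_0,\mathbf x_1)=E[\mathbf d_1\cdot\mathbf d_2\mid\mathbf x_0,\mathbf x_1]$ and $\mu=-b\,\partial_b\phi/(s^2J)$. By (14) and the previous subsection,

$$\left|\overline E\left[Q\,s^2J_0\,(\Gamma-\mu_0)\right]\right|\le CK^{1-c}$$

uniformly in $Q$. Choosing $Q=\mathrm{sign}(\Gamma-\mu_0)$ gives $\Gamma\approx\mu_0$.

Exchangeability gives the exact identity $\Gamma(\mathbf x_0,\mathbf x_1)+\Gamma(\mathbf x_1,\mathbf x_0)=\|\mathbf x_0-\mathbf x_1\|^2$. Hence $\|\mathbf x_k-\mathbf x_l\|^2\approx\mu_k+\mu_l$ for $k\ne l$, and polarization yields $\mathbf d_1\cdot\mathbf d_2\approx\mu_0$. Since $M(\mathbf x)=E_{\mathbf x}\langle\mathbf d_1\cdot\mathbf d_2\rangle$, we conclude that

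$$\mathbf d_1\cdot\mathbf d_2\approx M_0\approx-\frac{b\,\partial_b\phi(\mathbf x_0)}{s^2J_0}. \tag{16}$$

Together with (14), this proves $\mathbf u_1\cdot\mathbf A\mathbf d_1\approx s^2J_0M_0$.

Next, let $\mathbf p,\mathbf q$ be the crude estimators from two halves of the rows. By (6), $\mathbf p\cdot\mathbf q$ has mean $\|\mathbf x_0\|^2$ and variance $O(K)$ given $\mathbf x_0$. It is a function of the data, so $\|\mathbf x_0\|^2\approx\mathbf p\cdot\mathbf q\approx\|\mathbf x_1\|^2$.

Finally, let $\boldsymbol\xi_k=\mathbf x_k-\bar{\mathbf x}$. Averaging (16) over both replicas gives $\|\boldsymbol\xi_0\|^2\approx M_0$. Averaging only over the second gives $\|\boldsymbol\xi_0\|^2-\boldsymbol\xi_0\cdot\boldsymbol\xi_1\approx M_0$. Thus $\boldsymbol\xi_0\cdot\boldsymbol\xi_1\approx0$.

The posterior covariance $\boldsymbol\Sigma$ therefore satisfies $\overline E\,\mathrm{Tr}\,\boldsymbol\Sigma^2=\overline E(\boldsymbol\xi_0\cdot\boldsymbol\xi_1)^2\le CK^{2-c}$. Since $E(\bar{\mathbf x}\cdot\boldsymbol\xi_0)^2\le LK\,E\|\boldsymbol\Sigma\|$, we get $\bar{\mathbf x}\cdot\boldsymbol\xi_0\approx0$. Consequently,

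$$M_0\approx\|\mathbf x_0\|^2-\|\bar{\mathbf x}\|^2\approx\|\mathbf x_1\|^2-\|\bar{\mathbf x}\|^2\approx M_1 .$$

### D. Deleting rows

Let $\mathbf y''$ be the $\ell$ deleted observations and $\mathbf y'$ the others. Then

$$\Phi-\Phi'=\log f(\mathbf y''\mid\mathbf y',\mathbf A)+\frac\ell2\log2\pi,$$

where $f$ is the predictive density under the weight and $2\pi$ is the numerical constant. This density is a mixture of Gaussians with variances at least $1/L$, so $\Phi-\Phi'\le C\ell$. The Gaussian maximum entropy bound, with $E\|\mathbf y''\|^2\le CK$, gives $E(\Phi'-\Phi)\le C\ell\log K$.

It follows that $E|\phi-\phi'|\le E|\Phi-\Phi'|\le C\ell\log K$ at all gains. By Lemma 3, the derivatives of $\phi$ and $\phi'$ in each gain differ by at most $C\sqrt{\ell K\log K}$ on average. Applying (15) and (16) to both models proves (7). ■

## Appendix B: Proof of Theorem 2

We use one published result. If $\mathbf x$ has i.i.d. entries with a distribution $P$ of bounded support, and $\mathbf y=\mathbf A\mathbf x+\mathbf n$ with $Ks^2=\beta$ and constant noise variance $v_P$, then

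$$\frac1KI(\mathbf x;\mathbf y\mid\mathbf A)\to\min_\tau\Psi_P(\tau). \tag{17}$$

This is the replica formula of [12], [13]. It was proved under a regularity condition in [14], and without that condition in [15], [16].

Take $\mathbf H_0=\mathbf 0$ and $Ks_0^2=\beta$, so that only $g=ab$ matters. Let $\psi(P,g)$ be the minimum of (12) with $\beta$ replaced by $g^2\beta$, and let $\tau(P,g)$ be the largest minimizer. By (13), all minimizers lie in a fixed compact subset of $(0,\infty)$. Hence $\psi$ is continuous, $\psi-Cg^2$ is concave in $g$, and $\tau$ is continuous wherever the minimizer is unique. Where $\psi$ is differentiable in $g$, every minimizer satisfies

$$g\,\partial_g\psi=\delta-\frac{v_P}{g^2\beta\tau}. \tag{18}$$

The minimizer is therefore unique for almost every $g$.

### A. Evaluation of the bound

Let $P_{\mathbf x}$ be the empirical distribution of $\mathbf x$. We claim that, uniformly over permutation invariant weights on $[-R,R]^K$,

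$$\overline E\left|K^{-1}\mathrm{Tr}\,\mathbf B(\mathbf x)-\tau(P_{\mathbf x},ab)\right|\to0. \tag{19}$$

Let $f_{\mathbf x}$ be the density of the data, $f_{[\mathbf x]}$ its average over the permutations of $\mathbf x$, and $f_\pi$ its average under the weight. With $\mathrm{KL}$ denoting relative entropy, $\iota(\mathbf x)=\mathrm{KL}(f_{\mathbf x}\|f_{[\mathbf x]})$ is the mutual information between a random permutation of $\mathbf x$ and the data. By symmetry,

$$-\phi(\mathbf x)-\frac N2\left(1+\log v(\mathbf x)\right)=\mathrm{KL}(f_{\mathbf x}\|f_\pi)=\iota(\mathbf x)+\mathrm{KL}(f_{[\mathbf x]}\|f_\pi). \tag{20}$$

The mean of the last term is the mutual information between the sorted vector $\mathbf x^\downarrow$ and the data. It can only increase if the independent uniform permutation taking $\mathbf x^\downarrow$ to $\mathbf x$ is revealed. Rounding $\mathbf x^\downarrow$ to mesh $\eta$ leaves at most $(K+1)^{C/\eta}$ possibilities, and $\mathrm{KL}(f_{\mathbf x}\|f_{\mathbf x'})\le C\|\mathbf x-\mathbf x'\|^2$. This information is thus at most $C\eta^{-1}\log K+C\eta^2K$ for every small $\eta$. It is $o(K)$, uniformly in the weight.

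We next show that $\iota(\mathbf x)/K-\psi(P_{\mathbf x},g)\to0$ uniformly on the cube. By compactness, it suffices to consider a sequence with $P_{\mathbf x}\to P$. We may freeze the noise variance at $v_P$, because the derivative of the mutual information in $v$ is at most $N/2v$ in absolute value.

Let $\mathbf X$ have i.i.d. entries with distribution $P$. The preceding decomposition and (17) give $E\iota(\mathbf X)=K\psi(P,g)+o(K)$. Moreover, as in [19],

$$|\iota(\mathbf x)-\iota(\mathbf x')|\le C\sqrt K\,\|\mathbf x^\downarrow-\mathbf x'^\downarrow\|.$$

To see this, differentiate the entropy of $\mathbf y$ given $\mathbf A$ along the segment joining the sorted vectors. The derivative is $E[\bar{\mathbf u}\cdot\mathbf A\boldsymbol\Pi(\mathbf x'^\downarrow-\mathbf x^\downarrow)]$, where $\boldsymbol\Pi$ is the random permutation, and $E\|\bar{\mathbf u}\|^2\le N/v_P$. Since $E\|\mathbf X^\downarrow-\mathbf x^\downarrow\|^2=o(K)$, the uniform convergence follows.

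The left side of (20) is therefore $K\psi(P_{\mathbf x},ab)+o(K)$ in mean absolute value. Apply Lemma 3 in the variable $a$. Equations (15) and (18) give $\overline E|s^2J-1/\tau(P_{\mathbf x},ab)|\to0$. As $\mathbf B=\mathbf I/(s^2J)$, this proves (19).

### B. Monotonicity in the gain

For $0<\theta\le1$, put

$$\kappa^2=\frac{\theta^2s^2+\sigma_h^2}{s^2+\sigma_h^2},\qquad\lambda=\frac{\theta^2}{\kappa^2}\le1 .$$

Let $\mathbf A^\circ,\mathbf w^\circ$ be independent copies of $\mathbf A,\mathbf w$. The matrix $\mathbf A_\lambda=\lambda\mathbf A+\sqrt{\lambda(1-\lambda)}\mathbf A^\circ$ has entries of variance $\lambda s^2$ and is independent of $\mathbf A-\mathbf A_\lambda$. Since $\kappa^2[(1-\lambda)s^2+\sigma_h^2]=\sigma_h^2$, the pair

$$\left(\kappa\mathbf y+\sqrt{1-\kappa^2}\,\mathbf w^\circ,\ \kappa\mathbf A_\lambda\right)$$

follows model (1) with $\theta s$ in place of $s$, for every $\mathbf x$.

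Compose an estimator with this map and average over the auxiliary variables. This transfers an unbiased estimator from any gain to any larger gain without increasing its MSE at any $\mathbf x$. Polynomial growth is preserved.

### C. The lower bound

The MSE of an equivariant estimator is constant on the permutations of $\mathbf x^{(K)}$. Let $\pi$ be uniform on them. By monotonicity, the MSE of an unbiased equivariant estimator at $g=1$ is at least $V_\pi$ at every $(a,b)\in[1,1+\eta]^2$.

Average over this square, apply Theorem 1 and (19), and let $K\to\infty$ and then $\eta\to0$. Continuity of $\tau$ at $(P,1)$ gives the lower limit $\tau_P$.

### D. The upper bound

Let $h_\eta(\mathbf x)$ be the average of $\tau(P_{\mathbf x},ab)$ over $[1-\eta,1]^2$. It is continuous by dominated convergence.

Fix a permutation invariant weight. Theorem 1(ii), (19) and monotonicity give an unbiased estimator of polynomial growth at $g=1$ with

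$$K^{-1}\mathrm{MSE}_\pi\le\int h_\eta\,d\pi+o(1),$$

uniformly in $\pi$. Averaging over permutations makes it equivariant without increasing this weighted MSE.

Apply the minimax argument of Corollary 2 to equivariant estimators and invariant weights. It yields a single unbiased equivariant estimator with

$$\sup_{\mathbf x\in[-R,R]^K}\left\{K^{-1}E_{\mathbf x}\|\widehat{\mathbf x}-\mathbf x\|^2-h_\eta(\mathbf x)\right\}\le o(1).$$

This remains true with $\eta=\eta_K\to0$ sufficiently slowly. Since $h_{\eta_K}(\mathbf x^{(K)})\to\tau_P$, the proof is complete. ■
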